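# Nearly Linear Time Calculation of the Joint Distribution of Order Statistics from Several Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint cumulative distribution function of the order statistics of $n$ independent random variables from $K$ groups. For two groups of equal size, the recursions of von Schroeder and Dickhaus need order $n^4$ arithmetic operations, and order $n^5$ in their faithfully rounded version. We show that, for every fixed $K$, a value faithfully rounded to $p$ bits can be computed deterministically with $n\,(p+\log n)^{O(K)}$ bit operations. This holds for all marginal distributions and thresholds, however small the probability is. The main tool is a localization property of the group counts, which reduces the problem to polylogarithmically many evaluations of a generating polynomial.

## 1. Introduction

Power calculations for stepwise multiple tests and for one-sided goodness-of-fit tests lead to probabilities of the form $\mathbb P(X_{1:n}\le b_1,\dots,X_{n:n}\le b_n)$. The observations typically fall into a few groups of fixed sizes, such as the $p$-values of true and of false null hypotheses (Roquain and Villers, 2011).

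For a single group, the classical recursions are collected in Shorack and Wellner (1986, Section 9.3). Moscovich and Nadler (2017) and Moscovich (2023) gave Fourier-based methods with $O(n^2\log n)$ and $O(n^2)$ operations. For several groups, the formula of Glueck et al. (2008) has exponential cost, while the dynamic program of Galgana et al. (2021) is polynomial if the number of groups is fixed. Blanchard et al. (2014) extended Steck's recursion to two groups of sizes $n_1,n_2$. The work closest to ours is that of von Schroeder and Dickhaus (2018). They obtain $O(n_1^2n_2^2)$ operations for a Bolshev-type recursion, which is unstable in floating point arithmetic, and $O(n_1^2n_2^2(n_1+n_2))$ operations for a Noe-type recursion, which they evaluate with faithful rounding.

These recursions keep track of how many observations of each group have been used. With $K$ groups of comparable size there are of order $n^K$ such states, which limits any acceleration that retains them. We avoid this state space and obtain a bit complexity that is nearly linear in $n$ for every fixed $K$. We are not aware of an earlier subquadratic method for two groups, even without a bound on rounding errors.

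Section 2 states the result. Section 3 contains the probabilistic analysis, and Sections 4 and 5 derive the algorithm. Section 6 treats multiple testing, and Section 7 discusses limitations. The proofs of the lemmas and the pseudo code are in the Appendix.

## 2. Order Statistics

Fix $K\ge2$ and write $[K]=\{1,\dots,K\}$. Let $\mathbf n=(n_1,\dots,n_K)$ and $n=|\mathbf n|=\sum_a n_a\ge2$. Consider $n$ independent real random variables, $n_a$ of which have distribution function $F_a$. For $b_1\le\dots\le b_n$ put
$$\Psi(\mathbf n)=\mathbb P(X_{1:n}\le b_1,\dots,X_{n:n}\le b_n).$$
The input consists of $\mathbf n$ and the $Kn$ values $F_a(b_t)$, given as binary floating point numbers with at most $p$ bits in mantissa and exponent. A *faithful rounding* of a number is the number itself if it is representable, and otherwise one of its two floating point neighbours. The exponent of the output is unrestricted.

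**Theorem 1.** *For every fixed $K$ there is a deterministic algorithm which computes a faithful $p$-bit rounding of $\Psi(\mathbf n)$ with $O\big(n\,(p+\log n)^{O(K)}\big)$ bit operations.*

Throughout, multiplicative constants may depend on $K$, and on nothing else. The letter $L\ge\ln(n+2)$ denotes an accuracy parameter.

Let $\lambda_{a,t}=F_a(b_t)-F_a(b_{t-1})$, where $F_a(b_0)=0$, and let $w_t(\mathbf z)=\sum_a\lambda_{a,t}z_a$. By the multinomial theorem,
$$G(\mathbf z):=\sum_{|\mathbf k|=n}\Psi(\mathbf k)\frac{\mathbf z^{\mathbf k}}{\mathbf k!}=\sum_\xi\prod_{t=1}^n\frac{w_t(\mathbf z)^{\xi_t}}{\xi_t!},\tag{1}$$
where $\xi\in\mathbb N_0^n$ satisfies $|\xi|=n$ and $\xi_1+\dots+\xi_t\ge t$ for all $t$. If $G\not\equiv0$, every $\mathbf x\in(0,\infty)^K$ defines a probability mass function and its characteristic function,
$$f(\mathbf k)=\frac{\Psi(\mathbf k)\,\mathbf x^{\mathbf k}}{\mathbf k!\,G(\mathbf x)},\qquad \varphi(\theta)=\frac{G(x_1e^{\mathrm i\theta_1},\dots,x_Ke^{\mathrm i\theta_K})}{G(\mathbf x)}.\tag{2}$$

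We shall recover $f(\mathbf n)$ from few values of $\varphi$. Ordinary Fourier inversion uses of order $n^{K-1}$ values, and the high frequencies cannot simply be omitted. For example, take two groups that are uniform on $[0,\frac12]$ and $[\frac12,1]$. Let $n$ be even, and let $b_t=\frac12$ for $t\le n/2$ and $b_t=1$ otherwise. Then $f$ is a binomial law cut off at $n/2$, and its jump affects every frequency. However, the jump occurs at only one place. Lemma 4 shows that a similar statement holds in general, at every scale.

## 3. The Path Model

**Definition 1.** A *path model* has bins $t\in[T]$, each with a colour in $[K]$, a weight $w_t>0$ and an integer bound $l_t$. We put $l_0=0$ and $l_T=n$. A configuration $\xi\in\mathbb N_0^T$ with partial sums $S_t$ is *admissible* if $S_T=n$ and $S_t\ge l_t$ for all $t$. An admissible $\xi$ has probability $Z^{-1}\prod_t w_t^{\xi_t}/\xi_t!$, where $Z>0$ is the total weight.

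Equivalently, $n$ points $Y_1,\dots,Y_n\in[T]$ are drawn independently with probabilities proportional to $w_t$, and are conditioned on admissibility. We use the following notation.

- For $B\subseteq[T]$, $\xi(B)=\sum_{t\in B}\xi_t$, and $m(B)=\mathbb E\xi(B)$ is the *mass* of $B$.
- $m_t=\mathbb E\xi_t$ and $\rho_t=m_t/w_t$.
- $\mathbf N$ is the vector of colour counts, $N_A=\sum_{a\in A}N_a$, and $\varphi(\theta)=\mathbb Ee^{\mathrm i\theta\cdot\mathbf N}$.

Given the values of $S$ at some set of times, the blocks between these times are independent path models. Given $Y_1$, the remaining points form a path model. Bins that are always empty may be deleted.

The function $f$ in (2) is the law of $\mathbf N$ in a path model with at most $Kn$ bins. To see this, replace interval $t$ by consecutive bins of colours $a\in[K]$ and weights $x_a\lambda_{a,t}$, with bound $t$ after the last of them.

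### 3.1 Log-Concavity

Log-concave sequences are understood to have no internal zeros. A set $\mathcal J\subset\mathbb N_0^T$ is *M-convex* if, whenever $\xi,\xi'\in\mathcal J$ and $\xi_t>\xi'_t$, there is a $t'$ with $\xi_{t'}<\xi'_{t'}$ and $\xi-e_t+e_{t'}\in\mathcal J$. The *Lorentzian* polynomials of Brändén and Huh (2020) are homogeneous and have nonnegative coefficients. We need only the following results of that paper.

- **(L1)** If $\mathcal J$ is M-convex, then $\sum_{\xi\in\mathcal J}w^\xi/\xi!$ is Lorentzian (Theorem 3.10).
- **(L2)** Nonnegative linear substitutions and partial derivatives preserve the class (Theorem 2.10, Corollary 2.11). Hence so does taking the coefficient of a power of one variable.
- **(L3)** In each degree the class is closed, and its members have M-convex support (Theorem 2.25).
- **(L4)** Lorentzian polynomials are log-concave on the positive orthant (Theorem 2.30). If $\sum_kq_kx^ky^{d-k}$ is Lorentzian, then $k!(d-k)!\,q_k$ is log-concave (Example 2.26).

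**Lemma 1.** *In every path model the following hold.*

*(i) For every partition of the bins, the vector of counts has a Lorentzian probability generating function.*

*(ii) For $B\subseteq[T]$ and $L\ge1$, with probability at least $1-e^{-L}$,*
$$|\xi(B)-m(B)|\le C\min\Big\{\sqrt{m(B)L}+L,\ L\big(\operatorname{sd}\xi(B)+1\big)\Big\}.$$

*(iii) Let $t<t'$, and let $Z(i)$ be the total weight after $l_x$ is replaced by $l_x+i$ for $t\le x<t'$. Then $Z(i)$ is log-concave in $i\in\mathbb Z$.*

The first bound in (ii) is the known concentration of ultra log-concave laws (Aravinda et al., 2022).

### 3.2 Couplings

**Lemma 2.** *In every path model the following hold.*

*(i) The conditional laws of $(\xi_t)_{u<t\le v}$ given $(S_u,S_v)=(r,s)$ and given $(S_u,S_v)=(r',s')$ can be coupled within $\ell^1$-distance $|r-r'|+|s-s'|$.*

*(ii) The law of $\xi$ and its conditional law given $Y_1=t$ can be coupled so that they differ by moving at most one point.*

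*(iii) $\operatorname{Cov}(\xi_t,\xi_{t'})\le0$ for $t\ne t'$.*

*(iv) $\rho_t$ is nonincreasing. If $t<t'$ and $\rho_t>0$, then for integers $k\ge1$*
$$\mathbb P\Big(\min_{t\le x<t'}(S_x-l_x)\ge k+1\Big)\le(\rho_{t'}/\rho_t)^k.$$

Part (iii) is the analogue of the negative correlation proved for nested and lattice path matroids by Sohoni (1999) and Cohen et al. (2015). Couplings like that in (ii) go back to Feder and Mihail (1992).

### 3.3 Localization

Let $\|x\|$ be the distance from $x$ to $2\pi\mathbb Z$. For $\emptyset\ne A\subsetneq[K]$ and $h\ge1$ put
$$\Theta(A,h)=\{\theta\in\mathbb R^K:\ \|\theta_a-\theta_{a'}\|\ge1/h\ \text{ for all }a\in A,\ a'\notin A\}.$$

**Lemma 3.** *There is a constant $C_0$ such that, in every path model, $\operatorname{sd}N_A\ge C_0h$ implies $|\varphi|\le1-1/C_0$ on $\Theta(A,h)$.*

**Lemma 4 (Localization).** *Consider a path model with at most $Kn$ bins. For all $A$, $h$ and $L$ there is an event $\mathcal R$, possibly empty, on which $N_A$ stays in an interval of length $O(L^3h)$, and such that*
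$$\varphi(\theta)=\mathbb E\big[e^{\mathrm i\theta\cdot\mathbf N};\mathcal R\big]+O(e^{-L})\qquad\text{uniformly in }\theta\in\Theta(A,h).$$

The algorithm will not need to know where this interval lies.

## 4. Fast Evaluation of the Generating Polynomial

In this section, real and imaginary parts are floating point numbers with $O(L)$ bits in mantissa and exponent, and $L\ge p$.

**Lemma 5.** *Let $\ell\le n+1$ and $w,x_0,\dots,x_{\ell-1}\in\mathbb C$. With $\ell L^{O(1)}$ bit operations one can compute all sums $\sum_{i\le s}x_iw^{s-i}/(s-i)!$, $0\le s<\ell$, with respective errors at most $e^{-L}\sum_{i\le s}|x_i||w|^{s-i}/(s-i)!$.*

The proof combines rescaled integer convolutions, as in van der Hoeven (2008) and Bui (2026), with the search principle for monotone matrices (Aggarwal et al., 1987).

**Lemma 6.** *For $\mathbf z\in\mathbb C^K$, the value $G(\mathbf z)$ can be computed with error at most $e^{-L}G(|z_1|,\dots,|z_K|)$ in $O(nL^{O(1)})$ bit operations.*

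The underlying Algorithm 1 passes many thresholds with one convolution, an idea also used by Moscovich (2023). Its recursive halving is folklore in lattice path counting.

## 5. Faithfully Rounded Evaluation of $\Psi$

We first choose $\mathbf x$ so that $f(\mathbf n)$ is not small. Exponential tilting before a Fourier inversion is a familiar device (e.g. Keich, 2005). The bound below is a weak form of the capacity inequality of Gurvits (2009).

**Lemma 7.** *If $\Psi(\mathbf n)>0$, then a vector $\mathbf x$ with $f(\mathbf n)\ge\frac16(n+1)^{-2K}$ can be found in $O(n(p+\log n)^{O(1)})$ bit operations.*

Next we split $f$ into frequency bands. By Lemma 4, each band is concentrated on a box whose sides are only polylogarithmically longer than its wavelengths. We evaluate each band by aliasing modulo several primes and taking a median, as in the sparse Fourier algorithm of Iwen (2008).

**Lemma 8.** *There is a set of $O(L^{O(K)})$ frequencies, depending only on $K$, $n$ and $L$, with the following property. Given the values of $\varphi$ from (2) at these frequencies up to errors $O(e^{-L})$, one can compute $f(\mathbf n)$ with error $O((nL)^{O(K)}e^{-L})$ in $O(L^{O(K)})$ bit operations.*

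**Proof of Theorem 1.** Placing every observation in the first interval available to it shows that $\Psi(\mathbf n)>0$ if and only if
$$\sum_{a:\,F_a(b_t)>0}n_a\ge t\quad\text{for all }t\in[n].\tag{3}$$
If (3) fails, return $0$. Otherwise take $\mathbf x$ from Lemma 7, and let $L=\lceil C(p+\log n)\rceil$ with $C$ large. Lemma 6 supplies $G(\mathbf x)$ and the values of $\varphi$ needed in Lemma 8, within the stated time. Since $f(\mathbf n)\ge\frac16(n+1)^{-2K}$, we obtain
$$\Psi(\mathbf n)=\mathbf n!\,\mathbf x^{-\mathbf n}G(\mathbf x)f(\mathbf n)$$
with relative error at most $2^{-p-2}$. Rounding to the nearest $p$-bit number is then faithful. ∎

## 6. Applications in Multiple Hypothesis Testing

Suppose that $m$ independent $p$-values are given, of which $m_0$ are uniform and the others have a continuous distribution function $F$. Let $R$ and $V$ be the numbers of rejections and of false rejections of the step-up test with critical values $t_1\le\dots\le t_m$. Put $F_1(x)=x$ and $F_2(x)=1-F(1-x)$. By Roquain and Villers (2011, Section 5.3),
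$$\mathbb P(V=j,R=k)=\binom{m_0}{j}\binom{m-m_0}{k-j}t_k^jF(t_k)^{k-j}\,\Psi(m_0-j,\ m-m_0-k+j),$$
where the thresholds are $1-t_m,\dots,1-t_{k+1}$.

Moreover, $R\le k$ means that the $i$-th smallest $p$-value exceeds $t_i$ for all $i>k$. Hence $\mathbb P(R\le k)=\Psi(m_0,m-m_0)$, with the same thresholds followed by $k$ ones.

Theorem 1 yields each of these probabilities to prescribed relative accuracy in time nearly linear in $m$. The same holds for any fixed number of different effect sizes.

## 7. Discussion

For fixed $K$ and $p$, the cost in Theorem 1 exceeds the input length only by a polylogarithmic factor. The theorem concerns one value of $\Psi$, whereas the two-group recursions produce all $\Psi(i_1,i_2)$. Applying it to every entry costs $n_1n_2n\,(p+\log n)^{O(1)}$. For fixed $p$, this still improves on the Noe-type recursion by a factor $n_1n_2$, up to logarithms.

A bound polynomial in $n$, $p$ and $K$ together is unlikely. Given a $0/1$ matrix $M$ of order $n$, take $K=n$, $n_a=1$ and $\lambda_{a,t}=M_{at}\varepsilon^{n+1-t}$, where $\varepsilon$ is the largest power of two below $n^{-n}/4$. The bin indices of an admissible placement sum to at most $n(n+1)/2$, with equality exactly for permutations. Thus $\varepsilon^{-n(n+1)/2}\Psi$ is within $1/4$ of the permanent of $M$, which is #P-hard to compute (Valiant, 1979).

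Our result is asymptotic, and the algorithm has not been implemented. The logarithmic factors are large, and the constant of Lemma 3 comes from a compactness argument. We also leave two-sided boundaries open, since the proof of Lemma 4 uses that a path can be close to only one boundary.

## Appendix A. Proofs

**Proof of Lemma 1.** (i) Let $\xi,\xi'$ be admissible with $\xi_t>\xi'_t$, and let $t'$ be the first index with $\xi_{t'}<\xi'_{t'}$. If $t'<t$, moving a point from $t$ to $t'$ raises the path $S$. If $t'>t$, then $S_x\ge S'_x+1$ for $t\le x<t'$, so the move again preserves admissibility. Thus the admissible set is M-convex, and (L1) and (L2) apply.

(ii) By (i) and (L4), $\ln\mathbb Ex^{\xi(B)}$ is concave in $x>0$, hence at most $m(B)(x-1)$. So the Chernoff bounds for a Poisson variable hold, which gives the first estimate.

The law of $\xi(B)$ is log-concave by (L4). Its largest probability $q$ is at least $1/(7(\operatorname{sd}\xi(B)+1))$ by Chebyshev's inequality. Away from the mode, its probabilities at least halve every $\lceil2/q\rceil$ steps. This gives the second estimate.

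(iii) Fix $k$. Let $\tilde Z$ be the total weight, as a polynomial in the bin weights, of the model with $n+k$ points and bounds $l_x+k\mathbf 1\{x\ge t\}$. Then $\partial_t^{k-i}\partial_{t'}^i\tilde Z(w)=Z(i)$ for $0\le i\le k$. The coefficient of $x_0^n$ in $\tilde Z(x_0w+x_1e_t+x_2e_{t'})$ is therefore
$$\sum_{i=0}^k Z(i)\frac{x_1^{k-i}x_2^i}{(k-i)!\,i!}.$$
It is Lorentzian, so (L4) gives the claim for $0\le i\le k$. For negative $i$, start from lowered bounds. ∎

**Proof of Lemma 2.** We use an observation in the spirit of Efron (1965). Let $g_1,g_2$ be log-concave, and let $U_s$ have probabilities proportional to $g_1(j)g_2(s+j)$. Comparing likelihood ratios gives $U_{s+1}\le U_s\le U_{s+1}+1$ in the stochastic order. Under the quantile coupling, therefore,
$$U_s-U_{s+1}\in\{0,1\}.\tag{4}$$

(i) Fix $S_v$, and let $H_t(s)$ be the weight of all admissible continuations from $S_t=s$. By backward induction $H_t$ is log-concave, because it arises from convolutions and restrictions to half-lines. Given $S_{t-1}=s$, the law of $\xi_t$ is proportional to $H_t(s+j)w_t^j/j!$.

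By (4), paths started at $r$ and $r+1$ can be given equal increments until the lower one receives one extra point. From then on they coincide. Reversing time treats a unit change of $S_v$. Lowering $S_u$ or raising $S_v$ keeps the block feasible, so we may pass from $(r,s)$ to $(r',s')$ in unit steps via $(\min(r,r'),\max(s,s'))$.

(ii) and (iii). Given $\xi_t=j$, the law of $S_{t-1}$ is proportional to $H^-(s)H_t(s+j)$. Here $H_t$ is taken with $v=T$, and $H^-$ is the log-concave weight of the initial pieces. Increase $j$ by one. By (4), either $S_{t-1}$ falls by one and $S_t$ is unchanged, or $S_{t-1}$ is unchanged and $S_t$ rises by one. By (i), the configuration thus changes by moving one point into bin $t$. This proves (iii).

Conditioning on $Y_1=t$ replaces $\xi_t$ by its size-biased version $\xi_t^*$ and preserves the conditional law given $\xi_t$. By (L4), $(j+1)\mathbb P(\xi_t=j+1)/\mathbb P(\xi_t=j)$ is nonincreasing. Hence $\xi_t\le\xi_t^*\le\xi_t+1$ in the stochastic order, and (ii) follows.

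(iv) The model of $n-1$ points with bounds $l_x-\mathbf 1\{x\ge t\}$ has total weight $\partial_tZ=Z\rho_t$. Raising its bounds on $[t,t')$ by one gives the corresponding model for $t'$. So $\rho_{t'}\le\rho_t$, and the minimum $\Delta$ in the statement satisfies $\mathbb P(\Delta\ge1\mid Y_1=t)=\rho_{t'}/\rho_t$. Lemma 1(iii) gives $\mathbb P(\Delta\ge k\mid Y_1=t)\le(\rho_{t'}/\rho_t)^k$. Moving one point changes $\Delta$ by at most one, so (ii) completes the proof. ∎

**Proof of Lemma 3.** Put $\kappa_{aa'}=-\operatorname{Cov}(N_a,N_{a'})$, which is nonnegative for $a\ne a'$ by Lemma 2(iii). Since $|\mathbf N|$ is constant,
$$\operatorname{Var}(v\cdot\mathbf N)=\sum_{a<a'}\kappa_{aa'}(v_a-v_{a'})^2\qquad(v\in\mathbb R^K).\tag{5}$$

Suppose the lemma fails. Then there is a sequence of models, with $\theta\in\Theta(A,h)$, along which $\operatorname{sd}N_A/h\to\infty$ and $\gamma:=1-|\varphi(\theta)|^2\to0$. We pass to subsequences freely.

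Write $\theta=\bar\theta+\vartheta$ modulo $2\pi$, with $\bar\theta$ fixed and $\vartheta\to0$. Choose $\eta\in(0,1]$ with $\eta\to0$, $\max_a|\vartheta_a|\le\eta$ and $\gamma/\eta^2\to0$. Merge colours with equal $e^{\mathrm i\bar\theta_a}$ into classes, and let $\mathbf M$ be the vector of class counts. Put
$$U=\vartheta\cdot\mathbf N/\eta,\qquad s^2=\sum_i\operatorname{Var}M_i+\operatorname{Var}U.$$
By (5), $s\ge\operatorname{sd}N_A/h\to\infty$.

Condition successively on $Y_1,Y_2,\dots$, each time choosing a value for which $|\varphi(\theta)|$ does not decrease. Moving one point changes $(\mathbf M,U)$ by at most $\sqrt6$ in Euclidean norm. So, by Lemma 2(ii), each step changes $s$ by less than $3$. At the end $s=0$. Stopping at a suitable step, we obtain new path models with
$$1\le s\le4,\qquad 1-|\varphi(\theta)|^2\le\gamma.$$

In these models the central fourth moments of the $M_i$ are bounded, by Lemma 1(ii). The same holds for $U$. Indeed, up to an additive constant $U=\sum_jg_jN_{B_j}$, where the $B_j$ are the upper level sets of $\vartheta/\eta$ and the $g_j\le2$ are the gaps between its values. Moreover $g_j\operatorname{sd}N_{B_j}\le\operatorname{sd}U$ by (5), so Lemma 1(ii) applies to each term.

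With $\mathbf k=\lfloor\mathbb E\mathbf M\rfloor$, we may therefore assume that $(\mathbf M-\mathbf k,\,U-\mathbb EU)$ converges in law to a nonconstant $(\mathbf M_\infty,U_\infty)$.

*Case 1: $\mathbf M_\infty$ is constant.* Denote independent copies by primes. Then
$$\gamma/\eta^2\ge\eta^{-2}\,\mathbb E\big[1-\cos(\eta(U-U'));\ \mathbf M=\mathbf M'\big].$$
By Fatou's lemma the lower limit of the right side is at least $\operatorname{Var}U_\infty>0$, a contradiction.

*Case 2: $\mathbf M_\infty$ is not constant.* Choose an integer $r\ge0$ such that two of its support points have all coordinates at least $-r$. Let $u_i=\max(k_i-r,0)$, and let $Q$ be the generating function of $\mathbf M$. The polynomial $(\partial^{\mathbf u}Q)\big((x_i/(u_i+1))_i\big)/\mathbf u!$ is Lorentzian of degree at most $K(r+1)$. Its coefficient of $\mathbf x^{\mathbf d}$ is $\mathbb P(\mathbf M=\mathbf u+\mathbf d)$ times a factor in $[1/\mathbf d!,1]$.

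Along a subsequence, its degree and $\mathbf k-\mathbf u$ are constant and its coefficients converge. By (L3), the support points of $\mathbf M_\infty$ with all coordinates at least $-r$ form an M-convex set. Hence two of them differ by $e_i-e_j$ for distinct classes $i,j$. It follows that $|\mathbb Ee^{\mathrm i\bar\theta\cdot\mathbf M_\infty}|<1$, where $\bar\theta$ is indexed by classes. But $\eta(U-\mathbb EU)\to0$ in probability, so this modulus equals $\lim|\varphi(\theta)|=1$, a contradiction. ∎

**Proof of Lemma 4.** Delete the bins with $m_t=0$. Split every other bin into $\lceil m_t\rceil$ bins of equal weight and the same colour, without new constraints. This preserves the law of $\mathbf N$. Now $0<m_t\le1$ and $T=O(n)$, and we construct $\mathcal R$ in this model. Call a bin red if its colour lies in $A$, and blue otherwise. Put
$$\mu=C_2Lh^2,\qquad d=C_1\big(\sqrt{5\mu L}+L\big)=O(Lh).$$
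The constant $C_1$ is fixed in Step 2 and does not depend on $C_2$. We take $C_2\ge40$ so large that $d\le\mu$.

*Step 1: Cells.* Call an interval of bins *mixed* if its mass is at most $5\mu$ and its red and blue masses are both at least $\mu$. Choose a maximal family of disjoint mixed intervals. Cut each remaining gap, from left to right, into *full* intervals of mass in $[2\mu,2\mu+1)$ and at most one *remainder* of mass below $2\mu$. All full intervals of one gap have the same heavier colour, since otherwise two adjacent ones would form a mixed interval.

These intervals, followed by the empty interval $(T,T]$, are the *cells* $I_j=(u_j,v_j]$. For mixed and full cells, let $\beta_j\le\frac52\mu$ be the smaller of the red and the blue mass. For the other cells let $\beta_j=0$. Define
$$\Delta_j=\min_{u_j\le t\le v_j}(S_t-l_t),\qquad \ell_j=\max_{u_j\le t\le v_j}\big(l_t-m((u_j,t])\big).$$
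Cell $j$ is *low* if $|S_{u_j}-\ell_j|\le2d$, and *high* if $S_{u_j}>\ell_j+2d$. It is *flat* if $\rho$ varies on it by a factor of at most $2$.

*Step 2: Typical configurations.* Let $R_{ij}$ be the number of red points in $(u_i,u_j]$. A configuration is *typical* if the following hold.

- (T1) $|\xi(B)-m(B)|\le C_1(\sqrt{m(B)L}+L)$ whenever $B$ is an interval, or the red or blue part of an interval.
- (T2) $\Delta_j\le C_1L$ for every cell that is not flat.
- (T3) For all $i<j$, $R_{ij}$ is within $C_1L\big(\operatorname{sd}(R_{ij}\mid S_{u_i},S_{u_j})+1\big)$ of $\mathbb E(R_{ij}\mid S_{u_i},S_{u_j})$.

These are $O(n^2)$ conditions. By Lemmas 1(ii) and 2(iv), we can choose $C_1$ so that the set $\mathcal E$ of atypical configurations has probability at most $e^{-6L}$.

By (T1), typical configurations satisfy $|\Delta_j-(S_{u_j}-\ell_j)|\le d$. As $\Delta_j\ge0$, each of their cells is low or high. A high cell has $\Delta_j>d$, and is therefore flat by (T2). The first cell is low because $\ell_1\ge0=S_0$, and the last cell is always low.

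*Step 3: High cells cause cancellation.* Let $\mathcal G$ be the $\sigma$-field generated by all $S_{u_j}$, and let
$$\mathcal D=\Big\{\sum_{j\text{ high}}\beta_j<\mu\Big\}\in\mathcal G.$$
We claim that, for $\theta\in\Theta(A,h)$,
$$\mathbb E\Big[\big|\mathbb E(e^{\mathrm i\theta\cdot\mathbf N}\mid\mathcal G)\big|;\ \mathcal D^c\Big]=O(e^{-L}).\tag{6}$$

By Markov's inequality it suffices to consider atoms of $\mathcal G$ on which $\mathbb P(\mathcal E\mid\mathcal G)\le e^{-3L}$. Fix such an atom and a high cell $j$ with $\beta_j>0$. By Step 2 the cell is flat, it contains a fixed number $\nu\ge m(I_j)-d\ge m(I_j)/2$ of points, and $\mathbb P(\Delta_j\ge1\mid\mathcal G)\ge1-e^{-3L}$.

Apply Lemma 1(iii) to the interior bounds of this cell. Lowering them by $n$ removes them, and log-concavity gives
$$Z(0)/Z(-n)\ge\big(Z(1)/Z(0)\big)^n\ge1-ne^{-3L}.$$
So, up to total variation distance $ne^{-3L}$, the $\nu$ points are independent with probabilities proportional to $w_t$.

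Let $q_a$ be the resulting colour probabilities, and let $q=\sum_{a\in A}q_a$. Flatness gives $q(1-q)\ge\beta_j/(4m(I_j))$. Moreover,
$$\Big|\sum_aq_ae^{\mathrm i\theta_a}\Big|^2=1-\sum_{a<a'}q_aq_{a'}|e^{\mathrm i\theta_a}-e^{\mathrm i\theta_{a'}}|^2\le1-\frac{4q(1-q)}{\pi^2h^2}.$$
The conditional characteristic function of the cell thus has modulus at most $\exp(-\beta_j/(40h^2))+2ne^{-3L}$.

The cells are conditionally independent, and at most $n$ of them have $\beta_j>0$. On $\mathcal D^c$ the product of the moduli is therefore at most $e^{-\mu/(40h^2)}+2n^2e^{-3L}\le3e^{-L}$. This proves (6).

By (6), the event $\mathcal R=\mathcal D\setminus\mathcal E$ proves the lemma unless it contains two configurations $\xi',\xi''$ whose red counts differ by more than $CL^3h$, with $C$ a large constant. Assume that it does. We show that then $\varphi=O(e^{-L})$ on $\Theta(A,h)$, so that $\mathcal R=\emptyset$ works.

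*Step 4: Many blocks have large variance.* Let $\mathcal L$ be the set of cells that are low for both $\xi'$ and $\xi''$. It contains the first cell, the last cell and all mixed cells, since the latter have $\beta_j\ge\mu$. The cells outside $\mathcal L$ have $\beta$-sum below $2\mu$. For $j\in\mathcal L$ put $D_j=R_{1j}(\xi')-R_{1j}(\xi'')$.

Group the cells into consecutive *stretches* with $\beta$-sum in $[30\mu,33\mu]$, except that the last stretch may have less. Every stretch meets $\mathcal L$. We claim that
$$|D_i-D_j|=O(Lh)\quad\text{if }i,j\in\mathcal L\text{ lie in the same or in adjacent stretches}.\tag{7}$$
At most $66$ mixed cells lie between such $i<j$. By the triangle inequality we may assume that none lies strictly between them. Then $(u_i,u_j]$ consists of cell $i$ and part of one gap. So either its red or its blue part has mass at most $5\mu+66\mu+2\mu$. By (T1), the counts of $\xi'$ and $\xi''$ in that part differ by $O(Lh)$. Their total counts in $(u_i,u_j]$ differ by at most $8d$, because $i,j\in\mathcal L$. This proves (7).

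Call a pair $i<j$ *loose* if $\operatorname{sd}(R_{ij}\mid S_{u_i},S_{u_j})\ge C_0h$ for all possible values of $(S_{u_i},S_{u_j})$ that make both cells low. By Lemma 2(i), the conditional mean and standard deviation each vary by at most $8d$ over these values. Hence, if $i,j\in\mathcal L$ is not a loose pair, (T3) gives
$$|D_i-D_j|\le8d+2C_1L(C_0h+8d+1)\le C_3L^2h.\tag{8}$$

Let $Q=\lceil C_4L\rceil$, with $C_4$ chosen in Step 5. The sequence $D$ starts at $0$ and ends beyond $CL^3h$ in absolute value. By (7), for large $C$ there are stretches $\Sigma_1<\dots<\Sigma_{2Q}$, none of them the last, such that the values of $D$ on successive ones differ by more than $C_3L^2h$. By (8), every pair in $(\Sigma_{2k-1}\cap\mathcal L)\times(\Sigma_{2k}\cap\mathcal L)$ is loose.

*Step 5: Random cut points.* Independently of each other and of $\xi$, choose cells $j_k\in\Sigma_k$ with probabilities proportional to $\beta$. Call $k\in[Q]$ a success if $j_{2k-1}$ and $j_{2k}$ both belong to $\mathcal L$ and are low for $\xi$. Let $\mathcal H$ be the event that there are at least $Q/2$ successes.

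Condition on the chosen cells and on the values of $S$ at their left ends. This determines $\mathcal H$, and the blocks in between are independent path models. Lemma 3 applies to each successful block, so
$$\big|\mathbb E[e^{\mathrm i\theta\cdot\mathbf N};\mathcal H]\big|\le(1-1/C_0)^{Q/2}.$$

For fixed $\xi\in\mathcal D\setminus\mathcal E$, the cells that are high or outside $\mathcal L$ have $\beta$-sum below $3\mu$. Successes are then independent and have probability at least $4/5$. Hoeffding's inequality gives $\mathbb P(\mathcal H^c\cap\mathcal D)\le e^{-Q/6}+e^{-6L}$.

The event $\mathcal H$ is also determined by $\mathcal G$ and the chosen cells. Conditioning on these and using (6), we get
$$\big|\mathbb E[e^{\mathrm i\theta\cdot\mathbf N};\mathcal H^c]\big|\le\mathbb P(\mathcal H^c\cap\mathcal D)+O(e^{-L}).$$
With $C_4=\max(6,2C_0)$, both contributions are $O(e^{-L})$. ∎

**Proof of Lemma 5.** The case $w=0$ is trivial. Otherwise, multiplying $x_i$ by $w^{-i}$ and output $s$ by $w^s$ reduces the problem to $w=1$. We tabulate the factorials to $O(L)$ bits and treat the terms with $s-i\le1$ directly.

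Every other pair $(s,i)$ has a unique power of two $J$ with $\lfloor s/J\rfloor-\lfloor i/J\rfloor\ge2$ and $\lfloor s/(2J)\rfloor-\lfloor i/(2J)\rfloor\le1$. For each $J$ these pairs form $O(\ell/J)$ squares of side $J$, on which $J<s-i<4J$. It suffices to treat one square in $JL^{O(1)}$ operations, with error at most $e^{-L}$ times the sum of the absolute values of its terms in each row $s$.

Let $B=\lceil\sqrt J\rceil$. On a $B\times B$ tile containing a pair with $s-i=d_0$, we have
$$\frac1{(s-i)!}=\gamma_{s-i}\,\frac{d_0^{\,d_0-s+i}}{d_0!},$$
where $\gamma$ lies between two positive absolute constants. Rescale rows and columns accordingly. Round $\gamma$, and the rescaled input relative to its largest entry, to $O(L)$ bits. One fast integer convolution then treats the tile with the required accuracy in $BL^{O(1)}$ operations.

Now consider a rectangle inside the square, initially the whole square. If its inputs vanish, there is nothing to do. Otherwise put $g(s,i)=|x_i|/(s-i)!$, take the middle row $s$, and find a column $i^*$ maximizing $g(s,\cdot)$ up to a factor $2$. Treat all rows within distance $B$ of $s$ by tiles. For $s'>s$ and $i<i^*$,
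$$\frac{g(s',i)}{g(s',i^*)}=\frac{g(s,i)}{g(s,i^*)}\prod_{r=s+1}^{s'}\frac{r-i^*}{r-i}\le2\exp\Big(-\frac{(s'-s)(i^*-i)}{4J}\Big).$$
The same bound holds for $s'<s$ and $i>i^*$. Recurse on the rows $s'>s+B$ with the columns $i\ge i^*-CLB$, and on the rows $s'<s-B$ with the columns $i\le i^*+CLB$. For large $C$, each discarded term is at most $e^{-3L}$ times another term of its row in modulus.

The recursion has depth $O(\log 2J)$ and $O(J/B)$ rectangles. Each split duplicates $O(LB)$ columns, so each level has $O(JL)$ columns in total. A rectangle with $c$ columns costs $(c+B)L^{O(1)}$, which gives the claim. ∎

**Proof of Lemma 6.** Write $|\mathbf z|=(|z_1|,\dots,|z_K|)$, $\bar w_t=w_t(|\mathbf z|)$ and $\Lambda_t=\bar w_1+\dots+\bar w_t$. If $\Lambda_1=0$, then $G(\mathbf z)=0$. Otherwise consider the path model with weights $\bar w_t$ and bounds $l_t=t$, in which bins of weight zero stay empty.

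*A computable bound on the masses.* Given the other points, $Y_j$ is distributed proportionally to $\bar w$ on an initial segment of $[n]$. If $S_t\ge i>t$, then the point of rank $i$ lies in $[t]$, although its segment contains $[i]$. Hence $\mathbb P(S_t\ge i)\le n\Lambda_t/\Lambda_i$, and
$$\mathbb ES_t\le1+\#\{i\in[n]:\Lambda_i\le n^2\Lambda_t\}.$$
Let $u=\#\{i\in[n]:\Lambda_i\le\Lambda_t/2\}$ and $\nu_t=\#\{i\in[n]:\Lambda_t/2<\Lambda_i\le n^2\Lambda_t\}\ge1$. Since $\rho$ is nonincreasing and $S_u\ge u$, we have $\rho_t\Lambda_t/2\le\mathbb E(S_t-S_u)\le\nu_t+1$ whenever $\bar w_t>0$. Thus
$$m_t\le\bar m_t:=4\nu_t\bar w_t/\Lambda_t.$$
For fixed $i$, the sum of $\bar w_t/\Lambda_t$ over all $t$ with $\Lambda_i/n^2\le\Lambda_t<2\Lambda_i$ is at most $1+\ln(2n^2)$. Therefore $\sum_t\bar m_t=O(n\log n)$. Widening the range in the definition of $\nu_t$ by constant factors preserves both conclusions, so approximate comparisons suffice.

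Put $\tau(u,v)=\lceil C(L+\sum_{u<t\le v}\bar m_t)\rceil$. By Lemma 1(ii), for large $C$,
$$\mathbb P\big(S_v-S_u>\tau(u,v)\big)\le e^{-3L}.\tag{9}$$

*Truncation.* Run Algorithm 1 with $u=0$, $v=U=n$ and $x=(1,0,\dots,0)$. Paths with $S_u\ge v$ satisfy every bound in $(u,v]$, so one convolution propagates them correctly. In exact arithmetic the result is thus the sum (1), except for some paths with $S_v-S_u>\tau(u,v)$ in one of the fewer than $n$ branching calls. By (9) and $|w_t(\mathbf z)|\le\bar w_t$, the omitted terms total at most $e^{-2L}G(|\mathbf z|)$ in modulus.

*Rounding.* Compute each sum $\sum_{u<t\le v}w_t(\mathbf z)$ by binary summation, with error at most $e^{-C'L}\sum_{u<t\le v}\bar w_t$. Use Lemma 5 with $C'L$ in place of $L$. For large $C'$, every convolution or addition then has entrywise error at most $e^{-5L}$ times the same operation applied to absolute values and the weights $\bar w$. There are at most $3n$ such operations. By induction, the final error is at most $((1+e^{-5L})^{3n}-1)G(|\mathbf z|)\le e^{-2L}G(|\mathbf z|)$. All exponents have $O(L)$ bits.

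*Cost.* The vectors passed to the two subcalls of $(u,v]$ have length at most $v-u+\tau(u,v)+1$. Summed over all calls, this is $O(n\log^2n+nL)$. Lemma 5 completes the proof. ∎

**Proof of Lemma 7.** Let $c_{\mathbf k}=\Psi(\mathbf k)/\mathbf k!$ and $g(\mathbf y)=\ln G(e^{\mathbf y})-\mathbf n\cdot\mathbf y$. For $\mathbf x=e^{\mathbf y}$ we have $f(\mathbf n)=c_{\mathbf n}e^{-g(\mathbf y)}$.

A log-concave sequence $q_0,\dots,q_n$ satisfies $\inf_{x>0}\sum_kq_kx^{k-j}\le(n+1)q_j$. Indeed, if $q_j>0$, choose $x$ so that term $j$ is the largest. Otherwise let $x$ tend to $0$ or $\infty$. By (L2) and (L4), this applies to one variable of a Lorentzian polynomial when the other variables are fixed and positive. Extracting the coefficients of $x_1^{n_1},\dots,x_K^{n_K}$ in turn gives $\inf e^g\le(n+1)^Kc_{\mathbf n}$.

Consequently the linear inequalities
$$(\mathbf k-\mathbf n)\cdot\mathbf y\le\ln\big(2(n+1)^Kc_{\mathbf n}/c_{\mathbf k}\big)\qquad(c_{\mathbf k}>0)$$
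have a common solution. Their coefficients are integers of modulus at most $n$. By the input format, their right sides have modulus at most $2^{O(p+\log n)}$. By Cramer's rule some solution lies in a cube of radius $2^{O(p+\log n)}$ about the origin. At this solution $e^g\le2(n+1)^{2K}c_{\mathbf n}$.

The function $g$ is convex. A convex function given by approximate values can be minimized over a cube, up to an additive error $1$, in oracle time polynomial in the dimension and the encoding length of the cube (Grötschel et al., 1988, Theorem 4.3.13). Lemma 6 provides the oracle. The resulting point has $f(\mathbf n)\ge(2e)^{-1}(n+1)^{-2K}$, which leaves room for rounding $\mathbf x$. ∎

**Proof of Lemma 8.** *Frequency bands.* Let $\zeta(x)=e^{-1/x}$ for $x>0$ and $\zeta(x)=0$ otherwise, and put
$$\chi(x)=\frac{\zeta(2-|x|)}{\zeta(2-|x|)+\zeta(|x|-1)}.$$
This standard cutoff function equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and satisfies $|\chi^{(k)}|\le C^{k+1}(k!)^2$. Its Fourier transform at $y$ is therefore $O(e^{-c\sqrt{|y|}})$ for some $c>0$.

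With $J=\lceil\log_2n\rceil$, define $2\pi$-periodic functions by setting, on $[-\pi,\pi]$,
$$\psi_0=1-\chi,\qquad\psi_j(\omega)=\chi(2^{j-1}\omega)-\chi(2^j\omega)\ \ (0<j<J),\qquad\psi_J(\omega)=\chi(2^{J-1}\omega).$$
They sum to $1$. On the support of $\psi_j$ we have $\|\omega\|\le4\cdot2^{-j}$, and also $\|\omega\|\ge2^{-j}$ if $j<J$. The Fourier coefficients of $\psi_j$ have absolute sum $O(1)$. Those with index beyond $CL^22^j$ in modulus contribute $O(e^{-L})$ to this sum.

For $\mathbf j=(j_{aa'})_{a<a'}$ put $\psi_{\mathbf j}(\theta)=\prod_{a<a'}\psi_{j_{aa'}}(\theta_a-\theta_{a'})$. Let $f_{\mathbf j}$ be the function on $\{\mathbf k\in\mathbb Z^K:\sum_a k_a=n\}$ with Fourier series $\psi_{\mathbf j}\varphi$. Then $f=\sum_{\mathbf j}f_{\mathbf j}$. The function $f_{\mathbf j}$ arises from $f$ by convolving with the coefficients of each $\psi_{j_{aa'}}$ along the direction $e_a-e_{a'}$.

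Choose a spanning tree on $[K]$ of maximal weight for the edge weights $\mathbf j$. Let $j_*$ be the least weight on the tree path from $a$ to $a'$. Maximality gives $j_{aa'}\le j_*$. If $\psi_{\mathbf j}\not\equiv0$, the triangle inequality gives $j_{aa'}\ge j_*-\log_2(4K)$. So only $O(J^{K-1})$ indices $\mathbf j$ need to be considered. Fix one of them.

Root the tree at $K$. For an edge $e$ with child $a$ and parent $a'$, let $A_e$ be the vertex set of the subtree at $a$, and put
$$h_e=2^{j_e},\qquad\omega_e=\theta_a-\theta_{a'},\qquad u_e=\sum_{c\in A_e}(k_c-n_c).$$
Then $\theta\cdot(\mathbf k-\mathbf n)=\omega\cdot\mathbf u$, and $\mathbf k\mapsto\mathbf u$ is a bijection onto $\mathbb Z^{K-1}$. We regard $f_{\mathbf j}$ as a function of $\mathbf u$ and seek its value at $\mathbf u=0$.

*Concentration on a box.* If $j_e<J$, maximality of the tree shows that $\psi_{\mathbf j}$ is supported in $\Theta(A_e,h_e)$. By Lemma 4, replacing $f$ by $\mathbb P(\mathbf N=\cdot\,,\mathcal R)$ changes $f_{\mathbf j}$ by $O(e^{-L})$ uniformly. On $\mathcal R$ the coordinate $u_e$ stays in an interval of length $O(L^3h_e)$. Only the convolutions for pairs separated by $A_e$ change $u_e$, and these pairs have $2^{j_{aa'}}\le h_e$.

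Hence there are $W=O(L^3)$ and an interval $I_e\subseteq[-n-Wh_e,\,n+Wh_e]$ of length at most $Wh_e$ such that $f_{\mathbf j}(\mathbf u)=O(e^{-L})$ for $u_e\notin I_e$. If $j_e=J$, the same holds without Lemma 4, because $h_e\ge n$.

Outside a cube of side $O(L^2n)$, the absolute sum of $f_{\mathbf j}$ is $O(e^{-L})$. With $\mathcal B=\prod_eI_e$ we conclude that
$$\sum_{\mathbf u\notin\mathcal B}|f_{\mathbf j}(\mathbf u)|=O\big((L^2n)^Ke^{-L}\big).\tag{10}$$

*Aliasing.* For a prime $q$, let $E_{\mathbf j,q}$ be the average of $\psi_{\mathbf j}(\theta)\varphi(\theta)e^{-\mathrm i\theta\cdot\mathbf n}$ over the grid given by $\theta_K=0$ and $\omega_e\in\frac{2\pi}{qh_e}\mathbb Z$ modulo $2\pi$. Only the $O(q^{K-1})$ grid points with $\|\omega_e\|\le4/h_e$ for all $e$ contribute. By orthogonality,
$$E_{\mathbf j,q}=\sum_{\mathbf u:\ qh_e\mid u_e\text{ for all }e}f_{\mathbf j}(\mathbf u).$$

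Call $q$ *bad* if this sum contains a nonzero $\mathbf u\in\mathcal B$. A bad prime divides a nonzero integer $u_e/h_e$ with $u_e\in I_e$, for some $e$. There are at most $K(W+1)$ such integers, each of modulus at most $n+W$. So at most
$$B_0=\lceil K(W+1)\log_2(n+W)\rceil=O(L^4)$$
primes are bad. For every other prime, $E_{\mathbf j,q}$ differs from $f_{\mathbf j}(0)$ by at most the sum in (10). The same therefore holds for the median of $\operatorname{Re}E_{\mathbf j,q}$ over the first $2B_0+1$ primes, all of which are $O(L^5)$.

Errors $O(e^{-L})$ in the sampled values change each average, and hence the median, by $O(e^{-L})$. Summing over $\mathbf j$ completes the proof. ∎

## Appendix B. Algorithms

**Algorithm 1:** $\textsf{Propagate}(u,v,(x_s)_{u\le s\le U})$, for $u<v\le U$.

1. Set $w=\sum_{u<t\le v}w_t(\mathbf z)$. Set $r=u$ if $v=u+1$, and $r=v$ otherwise.
2. Compute $y_s=\sum_{r\le i\le s}x_iw^{s-i}/(s-i)!$ for $v\le s\le U$ by Lemma 5.
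3. If $v=u+1$, return $y$.
4. Let $x'=(x_u,\dots,x_{v-1},0,\dots,0)$, with last index $\min(U,v+\tau(u,v))$, and let $c=\lfloor(u+v)/2\rfloor$.
5. Return $y+\textsf{Propagate}(c,v,\textsf{Propagate}(u,c,x'))$, padding the second summand with zeros.

**Algorithm 2:** Faithful rounding of $\Psi(\mathbf n)$.

1. If (3) fails, return $0$.
2. Find $\mathbf x$ by Lemma 7, and set $L=\lceil C(p+\log n)\rceil$.
3. For each relevant $\mathbf j$ and each of the first $2B_0+1$ primes $q$, compute $E_{\mathbf j,q}$ by (2) and Algorithm 1.
4. Set $\tilde f=\sum_{\mathbf j}\operatorname{median}_q\operatorname{Re}E_{\mathbf j,q}$.
5. Return $\mathbf n!\,\mathbf x^{-\mathbf n}G(\mathbf x)\tilde f$, rounded to $p$ bits.
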